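\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Overparameterization versus Excitation in Direct Adaptive Pole Placement: The Exact Trade-off for Regressions Built with LTI Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much overparameterization direct adaptive pole placement requires. The plant is scalar and discrete-time, may have unstable zeros, and has $\nu+1$ unknown coefficients; its controller has $\nu$. We consider regressions built with linear time-invariant filters of the input and output, from whose parameters the controller is computed {\em without singularities}. This means by a polynomial map on an open set of plants, or by a locally bounded map near an unstable pole-zero cancellation. We prove that such a regressor can have full rank in steady state under $N$ spectral lines only if $N>\nu$, and that the least number of parameters is then {\em exactly}
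\[
\nu\Big(1+\Big\lceil \frac{\nu}{N-\nu}\Big\rceil\Big).
\]
For a plant of order $n\ge2$ this is $4n-2$ under rich excitation, so Elliott's parameterization of 1982 is optimal. It rises to $2n(2n-1)$ with the $2n$ lines that suffice to identify the plant. The optimal regressions yield globally exponentially convergent adaptive controllers. If the regressor may be polynomial in the filtered signals, the controller coefficients alone can be made identifiable, and the least degree for which this is possible is exactly $\nu+1$. We also show that the regression proposed by Ortega, Gromov, Nu\~no, Pyrkin and Romero to avoid overparameterization in this problem is rank deficient for every input.
\end{abstract}

\section{Introduction and Literature Review}\label{sec1}

Adaptive pole placement control (APPC) is the basic adaptive design for plants whose zeros may be unstable \cite{GS}. A plant of order $n$ has $2n$ coefficients, which can be identified from an input with $2n$ spectral lines \cite{BS}. The indirect approach does this and then solves a Bezout equation, which is singular whenever the estimated plant has a pole-zero cancellation. The estimates must therefore be kept away from this set, for instance as in \cite{LZ}.

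The direct approach has no such singularity, because it estimates the controller itself. Its natural regression, however, is bilinear \cite{AST}. Elliott \cite{ELL} obtained a linear one by also estimating the solution of a second Bezout equation, which doubles the number of parameters. Global convergence under persistent excitation (PE) was proved in \cite{ECD}, and uniqueness in multivariable parameterizations of this kind is studied in \cite{WHB}. In \cite{PYR} direct APPC is combined with dynamic regressor extension and mixing (DREM) \cite{ARA}, again with an overparameterized regression.

Ortega, Gromov, Nu\~no, Pyrkin and Romero \cite{OGN} proposed to remove both the extra parameters and the PE condition.\footnote{All statements about \cite{OGN} refer to its arXiv version of October 2019.} They consider regressions
\begin{equation}\label{reg}
Y=\Omega\,\cS(\theta),\qquad \cS(\theta)\in\R^p,
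\end{equation}
in which some components of $\cS$ are monotone after a change of coordinates. Their estimator filters $\Omega^\top\Omega$ into a $p\times p$ matrix $\Phi$ and converges when $\Delta:=\det\Phi$ is not square summable. Direct APPC is one of their main applications. Later work weakens the excitation condition to interval excitation \cite{ORA}. For state feedback, \cite{GL} applies polynomial operations to the DREM signals to obtain a regression in the controller gains alone.

These estimators all need a regressor of full rank. It is thus natural to ask how small $p$ can be, and how much excitation is needed, if the regressor is to have full rank {\em and} the controller is to be computed without singularities. We know of no earlier lower bound for this problem. We answer the question for scalar discrete-time (DT) plants with $\nu+1$ unknown coefficients. The precise meaning of ``without singularities'' is given in Assumption \ref{ass1}.

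\begin{enumerate}[{\bf C1}]
\item A singularity-free regression built with linear time-invariant (LTI) filters, and identifiable from $N$ spectral lines, has $N>\nu$ and at least
\begin{equation}\label{pstar}
p_\star(N):=\nu\Big(1+\Big\lceil \frac{\nu}{N-\nu}\Big\rceil\Big)
\end{equation}
parameters. In particular $p\ge2\nu$ and $\frac1p+\frac1N\le\frac1\nu$. The number and order of the filters, and the number of rows of $\Omega$, are arbitrary (Proposition \ref{pro1}).
\item For every $N>\nu$ one regression with $p_\star(N)$ parameters works for all admissible plants and all choices of $N$ lines (Proposition \ref{pro2}). For $N\ge2\nu$ it is Elliott's. For $N<2\nu$ it appears to be new.
\item Among regressions that are polynomial in the filtered signals, an identifiable one in the controller coefficients alone exists if and only if degree $\nu+1$ is allowed (Propositions \ref{pro3} and \ref{pro4}).
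\item In the adaptive loop with a reference of $N$ lines, the condition $\Delta\notin\ell_2$ of \cite{OGN} does not circumvent {\bf C1} (Proposition \ref{pro5}). On the other hand, $p_\star(N)$ parameters give global exponential convergence (Proposition \ref{pro6}).
\end{enumerate}

As an illustration, a third order plant has $6$ coefficients and is identified with $6$ lines. A singularity-free LTI regression needs $30$ parameters with $6$ lines, $20$ with $7$, $15$ with $8$ or $9$, and $10$ with any larger number.

The reason is the following. The plants that agree with a given one at $\nu$ frequencies form a line in parameter space, and this line contains $\nu$ plants with a pole-zero cancellation. A singularity-free regression must send all of them to infinity. Hence $\cS$ has $\nu$ poles along the line, which forces it to span $\nu$ dimensions. None of these dimensions can be seen at the $\nu$ frequencies.

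Section \ref{sec2} formulates the problem. The lower bound is proved in Section \ref{sec3} and attained in Section \ref{sec4}. Polynomial regressors are treated in Section \ref{sec5} and the adaptive loop in Section \ref{sec6}. Section \ref{sec7} lists open questions.

\medskip\noindent{\bf Notation.} The unit {\em delay} is $z$, that is, $(zs)(k)=s(k-1)$. Accordingly, a polynomial is stable if it has no zeros in the closed unit disc, and a rational filter is stable if it has no poles there. $\T$ is the unit circle. A property is {\em generic} if it holds outside a proper algebraic subset.

\section{Regressions for Direct Adaptive Pole Placement}\label{sec2}

In this section we define the class of regressions under study and examine the one used in \cite{OGN}.

\subsection{Problem formulation}

Fix $n,m\ge1$ and set $\nu:=n+m$. The plant is
\begin{equation}\label{plant}
A(z)y=zB(z)u,\qquad A=1+a_1z+\dots+a_nz^n,\quad B=b_0+\dots+b_mz^m,
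\end{equation}
with unknown $\theta:=\col(a_1,\dots,a_n,b_0,\dots,b_m)\in\R^{\nu+1}$. The usual plant of order $n\ge2$ has $m=n-1$ and $\nu=2n-1$.

Let $\Sigma(\theta)$ be the $\nu\times\nu$ Sylvester matrix whose rows are the coefficients of $B,\dots,z^{n-1}B$, $A,\dots,z^{m-1}A$. The plant is {\em admissible} if $\det\Sigma\ne0$. Equivalently, $A$ and $B$ are coprime and $(a_n,b_m)\neq(0,0)$. For an admissible plant and $j\ge1$,
\begin{equation}\label{cop}
FB=GA,\quad \deg F< n+j,\quad \deg G< m+j\quad\Longrightarrow\quad (F,G)=W\cdot(A,B),\quad\deg W<j .
\end{equation}
Its trajectories can be written, after finitely many steps, as $u=A\xi$, $y=zB\xi$, where $\xi$ is the partial state. Then
\begin{equation}\label{xxi}
x(k):=\col\big(y(k),\dots,y(k-n+1),u(k-1),\dots,u(k-m)\big)=\Sigma\,\col\big(\xi(k-1),\dots,\xi(k-\nu)\big).
\end{equation}

The controller is $u+c^\top x=r$, with $c\in\R^\nu$. We also write it as $Lu+Py=r$, where $L(0)=1$, $\deg L\le m$ and $\deg P<n$. Fix a stable polynomial $A_\star$ with $A_\star(0)=1$ and $\deg A_\star\le\nu$. The pole placement gain $c(\theta)$ is the unique solution of
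\begin{equation}\label{bez}
AL+zBP=A_\star .
\end{equation}
This is a linear system in $c$ with matrix $\Sigma^\top(\theta)$ and a right-hand side affine in $\theta$.

A {\em multisine of the plant with spectrum in} a finite set $Z\subset\T$ is a trajectory
\begin{equation}\label{ms}
u=A\xi,\quad y=zB\xi,\quad \xi(k)=\sum_{\zeta\in Z}v_\zeta\,\zeta^{-k},\qquad v_\zeta\in\C,
\end{equation}
with all filters in steady state. The points of $Z$ are the spectral lines, so a real sinusoid counts as two.

\begin{definition}\label{def1}\em
Let $\cP$ be a nonempty open set of admissible plants. A {\em regression of degree at most $d$} on $\cP$ is an equation \eqref{reg} such that:
\begin{enumerate}[(i)]
\item the entries of the vector $Y$ and the matrix $\Omega$ are fixed real polynomials, of degree at most $d$ and without constant term, in finitely many signals $F(z)y+G(z)u$, with $F,G$ fixed stable rational filters;
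\item $\cS:\cP\to\R^p$, and \eqref{reg} holds along all real multisines of each $\theta\in\cP$.
\end{enumerate}
For $d=1$ we call it an {\em LTI regression}. It is {\em identifiable from $Z$} at a plant if no $\delta\neq0$ satisfies $\Omega\delta\equiv0$ along all multisines of that plant with spectrum in $Z$.
\end{definition}

No regularity of $\cS$ is assumed. Identifiability from $Z$ is necessary for $\Omega$ to be PE under an input with spectrum $Z$. Since \eqref{reg} is a polynomial identity in the amplitudes, it holds for complex multisines as well.

\subsection{Key assumption}

\begin{assumption}\label{ass1}\em
At least one of the following holds.
\begin{enumerate}[(a)]
\item There is a polynomial map $\kappa$ such that $c(\theta)=\kappa(\cS(\theta))$ on $\cP$.
\item $\cP$ contains all admissible plants near some real plant whose $A$ and $B$ have a common real zero in $(-1,1)$. Moreover, there is a locally bounded map $\kappa$ from $\R^p$ to the coefficients of controllers $(L,P)$ of some fixed order, with $L(0)=1$, such that $\kappa(\cS(\theta))$ makes $AL+zBP$ stable for each $\theta\in\cP$.
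\end{enumerate}
\end{assumption}

\begin{remark}
Case (a) includes the classical notion of a direct scheme, in which $c$ is part of the estimated vector. Here $\cP$ may be arbitrarily small. Case (b) asks only for stabilization. It includes the setting of \cite{OGN}, applied to all admissible plants with $c$ among the unknown parameters. Indeed, Assumption 1 of \cite{OGN} makes these parameters a continuous function on $\R^p$ of the vector $\cS$, because a continuous strongly monotone map is a homeomorphism. Some such hypothesis is needed, since \eqref{plant} is itself an LTI regression with $p=N=\nu+1$.
\end{remark}

\subsection{The bilinear regression is never identifiable}

In \cite[Section 6.2.3]{OGN} the identity $zB(Lu+Py)=A_\star y$ is used with $n=m=1$ and $A_\star=1$. Expanding it gives \eqref{reg} with $p=5$ and
\[
\Omega(k)=\begin{bmatrix}y(k-1)&y(k-2)&u(k-1)&u(k-2)&u(k-3)\end{bmatrix}.
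\]

\begin{fact}\label{fac1}\em
For this regressor, every plant and every input, the DREM filter started at $\Phi=0$ gives $\Delta(k)\equiv0$. Hence the estimator of \cite{OGN} never moves.
\end{fact}

\begin{proof}
For $\delta=\col(1,a_1,0,-b_0,-b_1)$, the equation $\Omega(k)\delta=0$ is \eqref{plant} at time $k-1$. Thus $\Phi(k)\delta=0$ for all $k$.
\end{proof}

The monotonicity condition is verified for this example in \cite{OGN}. What fails is the excitation condition. We now determine what any repair must cost.

\section{A Lower Bound for LTI Regressions}\label{sec3}

In this section plants are allowed to have complex coefficients. For $\zeta\neq0$ let
\[
X_\zeta:=\{\theta\in\C^{\nu+1}: A(\zeta)=B(\zeta)=0\}.
\]
Its points are the pairs $(1-z/\zeta)\cdot(A_1,B_1)$ with $A_1(0)=1$, $\deg A_1<n$ and $\deg B_1<m$. It is thus an affine space of dimension $\nu-1$.

\subsection{Plants that agree at $\nu$ frequencies}

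For a set $I\subset\T$ of $\nu$ points and a plant $\theta_0=(A_0,B_0)$ define
\[
\Lambda_I(\theta_0):=\{\theta: A(\zeta)B_0(\zeta)=B(\zeta)A_0(\zeta)\text{ for all }\zeta\in I\}.
\]
The first lemma is a form of the ``unattainable points'' of rational interpolation \cite{AA}.

\begin{lemma}\label{lem1}\em
For each $\zeta\in I$ let $U_\zeta$ be a nonempty Zariski open subset of $X_\zeta$. For generic $\theta_0$, the set $\Lambda_I(\theta_0)$ is an affine line through $\theta_0$ that contains $\nu$ distinct points $\theta_\zeta\in U_\zeta$, $\zeta\in I$.
\end{lemma}

\begin{proof}
Let $\theta_0$ be admissible. By \eqref{cop} with $j=1$ and the normalization $A(0)=1$, the affine map $\theta\mapsto AB_0-BA_0$ is injective. It is therefore a bijection onto the polynomials of degree at most $\nu$. Those that vanish on $I$ form a line, hence so does $\Lambda_I(\theta_0)$.

Fix $\zeta\in I$. Shrink $U_\zeta$ so that $A_1,B_1$ are coprime and $A_1$ has no zero in $I$. Let $E(\theta)\in\C^{\nu-1}$ list the values of $B/A$ on $I\setminus\{\zeta\}$. The map $E$ is injective on $U_\zeta$. Indeed, if two points have the same image, then $A_1B_1'-B_1A_1'$ has degree at most $\nu-2$ and $\nu-1$ zeros. So it vanishes, and coprimeness gives $(A_1,B_1)=(A_1',B_1')$.

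As $\dim U_\zeta=\nu-1$, the image $E(U_\zeta)$ contains a nonempty Zariski open set. Its preimage under $E$ in $\C^{\nu+1}$ is Zariski open and nonempty. So for generic $\theta_0$ there is $\theta_\zeta\in U_\zeta$ with $E(\theta_\zeta)=E(\theta_0)$. The remaining equation of $\Lambda_I(\theta_0)$, the one at $\zeta$, holds because both sides vanish. Finally, $\zeta$ is the only common zero of the plant $\theta_\zeta$, so these points are distinct.
\end{proof}

The second lemma is the familiar fact that a transfer function has no more poles than its reachable subspace has dimensions.

\begin{lemma}\label{lem2}\em
Let $\sigma(\tau)$ be a rational vector function, regular at $0$, such that $(M_0+\tau M_1)\sigma(\tau)=\mu_0+\tau\mu_1$, where $M_0$ has full column rank. If $\sigma$ has at least $\nu$ distinct finite poles, the vectors $\sigma(\tau)-\sigma(0)$ span a space of dimension at least $\nu$. This remains true if finitely many values of $\tau$ are omitted.
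\end{lemma}

\begin{proof}
Let $M_0^+$ be a left inverse of $M_0$. Set $J:=-M_0^+M_1$ and $g:=M_0^+\mu_1+J\sigma(0)$. Then
\[
\sigma(\tau)-\sigma(0)=\tau(\mathrm{Id}-\tau J)^{-1}g=\sum_{j\ge0}\tau^{j+1}J^jg
\]
near $0$. The span in question is therefore the $J$-invariant space $\mathcal K$ generated by $g$. The poles of $\sigma$ are zeros of $\det(\mathrm{Id}-\tau J|_{\mathcal K})$, whose degree is at most $\dim\mathcal K$.
\end{proof}

\subsection{Poles of the parameter map}

Consider an LTI regression. Along the multisine $\xi(k)=\zeta^{-k}$, a signal $Fy+Gu$ equals $[\zeta B(\zeta)F(\zeta)+A(\zeta)G(\zeta)]\zeta^{-k}$. Therefore
\[
Y(k)=\mu(\zeta,\theta)\zeta^{-k},\qquad \Omega(k)=M(\zeta,\theta)\zeta^{-k}.
\]
Here $\mu$ and $M$ are continuous in $\zeta\in\T$. For fixed $\zeta$ they are {\em linear in the pair} $(A(\zeta),B(\zeta))$, hence affine in $\theta$. Let $M(Z,\theta)$ be the matrix obtained by stacking $M(\zeta,\theta)$ over $\zeta\in Z$. Identifiability from $Z$ means that $\rank M(Z,\theta)=p$.

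\begin{lemma}\label{lem3}\em
Suppose an LTI regression satisfies Assumption \ref{ass1} and is identifiable from some $Z$ at some plant. Then there is a rational map $\hat\cS=T/t$ on $\C^{\nu+1}$, with $T$ a polynomial vector and $t$ a polynomial, such that:
\begin{enumerate}[(i)]
\item $\mu(\zeta,\theta)=M(\zeta,\theta)\hat\cS(\theta)$ as rational functions of $\theta$, for every $\zeta\in\T$;
\item $t$ vanishes on $X_\zeta$ for every $\zeta\ne0$;
\item $T$ vanishes identically on $X_\zeta$ for only finitely many $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some $p\times p$ minor of $M(Z,\theta)$ is a nonzero polynomial in $\theta$. By Cramer's rule, $\cS$ agrees with a rational map $\hat\cS$ on the set $\cP'$ of points of $\cP$ where this minor is nonzero. The set $\cP'$ is open and dense in $\cP$, which gives (i). Write $\hat\cS=T/t$, where $t,T_1,\dots,T_p$ have no common factor.

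Let $\pi(\lambda,A_1,B_1):=(1-\lambda z)\cdot(A_1,B_1)$. This is a polynomial map from $\C^\nu$ to $\C^{\nu+1}$. To prove (ii) we show that $t\circ\pi\equiv0$.

In case (a), the gain $\kappa(\hat\cS(\theta))$ solves \eqref{bez} on $\cP'$, hence wherever $t\neq0$. If $t(\theta)\ne0$ at some $\theta\in X_\zeta$, evaluating \eqref{bez} at $\zeta$ gives $A_\star(\zeta)=0$. So $t\circ\pi$ vanishes identically for all but finitely many $\lambda$, and therefore for all $\lambda$.

In case (b), take real $(\lambda,A_1,B_1)$ close to those of the distinguished plant, so that $|\lambda|>1$. Suppose $t(\theta)\neq0$ at $\theta=\pi(\lambda,A_1,B_1)$. Choose $\theta_j\in\cP'$ converging to $\theta$. Then $\cS(\theta_j)$ is bounded, and along a subsequence the controllers $\kappa(\cS(\theta_j))$ converge. The closed-loop polynomials are stable. Their limit equals $1$ at the origin and vanishes at $1/\lambda$, inside the unit disc. This contradicts Hurwitz's theorem. Thus $t\circ\pi$ vanishes on a real open set, hence identically.

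If (iii) failed, then also $T\circ\pi\equiv0$. The fibres of $\pi$ are finite, since $\lambda$ is a zero of $z^nA(1/z)$ and determines $A_1,B_1$. So $t$ and $T$ would vanish together on a set of dimension $\nu$ in $\C^{\nu+1}$. This is impossible for polynomials without a common factor.
\end{proof}

\subsection{Main result}

\begin{proposition}\label{pro1}\em
Suppose an LTI regression satisfies Assumption \ref{ass1} and is identifiable, at even one plant, from a set $Z$ of $N$ spectral lines. Then $N>\nu$ and $p\ge p_\star(N)$.
\end{proposition}

\begin{proof}
If $N<\nu$, add points to $Z$ so that $N=\nu$. Full rank is preserved by small perturbations of $Z$, so we may assume that $Z$ avoids the finitely many points in Lemma \ref{lem3}(iii). Let $U_\zeta:=\{\theta\in X_\zeta:T(\theta)\neq0\}$.

Choose $\theta_0$ generic, so that $t(\theta_0)\ne0$, $A_0$ has no zero in $Z$, $\rank M(Z,\theta_0)=p$, and Lemma \ref{lem1} applies to every $I\subset Z$ with $|I|=\nu$. We first prove
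\begin{equation}\label{key}
\rank M(I,\theta_0)\le p-\nu\qquad\text{for every } I\subset Z\text{ with }|I|=\nu .
\end{equation}

Write $\Lambda_I(\theta_0)=\{\theta_0+\tau\theta_1\}$ and $\sigma(\tau):=\hat\cS(\theta_0+\tau\theta_1)$. At each of the $\nu$ points $\theta_\zeta$ we have $t=0$ and $T\neq0$, so $\sigma$ has $\nu$ distinct poles. Stacking Lemma \ref{lem3}(i) over $Z$ gives an equation of the form required in Lemma \ref{lem2}, with $M_0=M(Z,\theta_0)$. Hence the vectors $\sigma(\tau)-\sigma(0)$ span at least $\nu$ dimensions.

For $\theta\in\Lambda_I(\theta_0)$ and $\zeta\in I$, the pair $(A(\zeta),B(\zeta))$ is $A(\zeta)/A_0(\zeta)$ times $(A_0(\zeta),B_0(\zeta))$. By linearity,
\begin{equation}\label{scal}
\big[\,\mu(\zeta,\theta)\ \ M(\zeta,\theta)\,\big]=\frac{A(\zeta)}{A_0(\zeta)}\,\big[\,\mu(\zeta,\theta_0)\ \ M(\zeta,\theta_0)\,\big].
\end{equation}
The factor is affine in $\tau$ and equals $1$ at $\tau=0$. Thus $\mu(\zeta,\theta_0)=M(\zeta,\theta_0)\sigma(\tau)$ for all but finitely many $\tau$, including $\tau=0$. Subtracting, $M(I,\theta_0)[\sigma(\tau)-\sigma(0)]=0$. This proves \eqref{key}.

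If $N=\nu$, then \eqref{key} with $I=Z$ contradicts full rank. So $N>\nu$. Order the points of $Z$ greedily, each time adding a point that increases the rank of the stacked matrix the most. Let $\rho_i$ be the increase at step $i$. The gain from a given point cannot grow when other rows are added first, so $\rho_1\ge\dots\ge\rho_N$. Also $\sum_i\rho_i=p$. Applying \eqref{key} to the first $\nu$ points gives
\[
\rho_{\nu+1}+\dots+\rho_N\ge\nu .
\]
Therefore $\rho_{\nu+1}\ge\lceil\nu/(N-\nu)\rceil$, and $p\ge\nu\rho_{\nu+1}+\nu\ge p_\star(N)$.
\end{proof}

\begin{remark}\label{remIE}
The dependence on $N$ concerns the steady state. An estimator that needs only interval excitation \cite{ORA} can also learn from transients, but the bound $p\ge2\nu$ still applies to it. To see this, suppose the regression is identifiable from no finite $Z$. The kernels of the matrices $M(Z,\theta)$ then have a common vector $\delta\ne0$, so the transfer function from $u$ to $\Omega\delta$ is zero. Starting from rest, no input makes $\Omega$ interval exciting.
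\end{remark}

\section{LTI Regressions that Attain the Bound}\label{sec4}

In this section we recall Elliott's regression and then cut it into shorter pieces. Each extra piece costs $\nu$ parameters and lowers the excitation needed.

\subsection{Elliott's regression}

In our normalization the regression of \cite{ELL} is $z^\nu(Lu+Py)=A_\star(zHu+Ky)$, with $\deg H<m$ and $\deg K<n$. Equivalently, it is $Fy-Gzu=0$ with
\begin{equation}\label{FG}
F=z^\nu P-A_\star K,\qquad G=A_\star H-z^{\nu-1}L .
\end{equation}
Let $\mathcal E$ be the affine space of all pairs \eqref{FG}. They satisfy $\deg F<n+\nu$ and $\deg G<m+\nu$. We include the short proof of the following known property.

\begin{lemma}\label{lem4}\em
The $2\nu$ free coefficients of $(L,P,H,K)$ are affine coordinates on $\mathcal E$. For each admissible plant exactly one element of $\mathcal E$ satisfies $FB=GA$, and its $(L,P)$ solves \eqref{bez}.
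\end{lemma}

\begin{proof}
We have $FB-GA=z^{\nu-1}(AL+zBP)-A_\star(AH+BK)$. This vanishes if $(L,P)$ solves \eqref{bez} and $AH+BK=z^{\nu-1}$. Both equations are solvable because $\Sigma$ is nonsingular.

Let $(\tilde L,\tilde P,\tilde H,\tilde K)$ be the difference of two solutions of $FB=GA$. Since $\tilde L(0)=0$, the polynomial $A_\star(A\tilde H+B\tilde K)$ is divisible by $z^\nu$. As $A_\star(0)=1$ and $\deg(A\tilde H+B\tilde K)<\nu$, we get $A\tilde H+B\tilde K=0$. Then also $A\tilde L+zB\tilde P=0$. Nonsingularity of $\Sigma$ makes all four differences zero. The same computation shows that $(F,G)$ determines $(L,P,H,K)$.
\end{proof}

\subsection{Splitting the regression}

\begin{proposition}\label{pro2}\em
For every $N>\nu$ there is an LTI regression on the set of all admissible plants with the following properties.
\begin{enumerate}[(i)]
\item It has $p=p_\star(N)$ parameters, and the first $\nu$ entries of $\cS(\theta)$ are $c(\theta)$.
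\item Its filters are polynomials in $z$, and it holds exactly along every trajectory once the delay lines are filled.
\item It is identifiable at every admissible plant from every set of $N$ spectral lines.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h:=\lceil\nu/(N-\nu)\rceil$. Write $\nu=k_1+\dots+k_h$ with $1\le k_i\le N-\nu$, and put $s_i:=k_1+\dots+k_{i-1}$. Let $\mathcal V$ be the affine space of tuples $(F_i,G_i)_{i=1}^h$ such that
\[
\deg F_i<n+k_i,\qquad \deg G_i<m+k_i,\qquad \sum_{i=1}^h z^{s_i}(F_i,G_i)\in\mathcal E .
\]
The tuples that obey only the degree bounds form a space of dimension $\sum_i(\nu+2k_i)=(h+2)\nu$. The sum maps this space onto the pairs with $\deg F<n+\nu$ and $\deg G<m+\nu$. These pairs form a space of dimension $3\nu$, in which $\mathcal E$ has codimension $\nu$. Thus $\dim\mathcal V=(h+1)\nu=p_\star(N)$.

Choose affine coordinates $S$ on $\mathcal V$ whose first $\nu$ entries are the coefficients of $(L,P)$. Define the $h$ rows of the regression by
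\begin{equation}\label{split}
\Omega_iS-Y_i:=F_i(z)y-G_i(z)zu,\qquad i=1,\dots,h .
\end{equation}

For an admissible plant, the element given by Lemma \ref{lem4} is $W\cdot(A,B)$ with $\deg W<\nu$, by \eqref{cop}. Split $W=\sum_iz^{s_i}W_i$ with $\deg W_i<k_i$. Let $\cS(\theta)$ be the coordinates of the tuple $(W_iA,W_iB)_i\in\mathcal V$. The right-hand side of \eqref{split} is then $W_i(Ay-zBu)=0$. This proves (i) and (ii).

A vector $\delta$ corresponds to a direction $(\tilde F_i,\tilde G_i)_i$ of $\mathcal V$, and
\begin{equation}\label{Qi}
\Omega_i\delta=zQ_i\xi,\qquad Q_i:=\tilde F_iB-\tilde G_iA,\qquad \deg Q_i<\nu+k_i\le N .
\end{equation}
We claim that $\delta\mapsto(Q_1,\dots,Q_h)$ is injective. If all $Q_i$ vanish, \eqref{cop} gives $(\tilde F_i,\tilde G_i)=\tilde W_i\cdot(A,B)$ with $\deg\tilde W_i<k_i$. So $(\sum_iz^{s_i}\tilde W_i)\cdot(A,B)$ is a direction of $\mathcal E$. By the uniqueness in Lemma \ref{lem4} it is zero. The terms $z^{s_i}\tilde W_i$ involve disjoint powers of $z$, so every $\tilde W_i$ is zero and $\delta=0$.

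Finally, if $\Omega\delta\equiv0$ along the multisines with spectrum in $Z$, each $Q_i$ vanishes at the $N$ points of $Z$. By \eqref{Qi} it is zero, which proves (iii).
\end{proof}

\section{Regressions that are Polynomial in the Signals}\label{sec5}

Multiplying signals, as in \cite{GL}, leads outside the LTI class. In this section we find the degree at which this removes overparameterization altogether.

\subsection{Lower bound}

\begin{proposition}\label{pro3}\em
Consider a regression of degree at most $d$ for which $c(\theta)$ is an affine function of $\cS(\theta)$ on $\cP$. If it is identifiable at some plant from a set $Z$ of $N$ lines, then $N>\nu$. If moreover $d\le\nu$, then
\begin{equation}\label{polyb}
\frac{\nu}{p}+\binom{\nu}{d}\Big/\binom{N}{d}\le1 .
\end{equation}
In particular, $p=\nu$ requires $d\ge\nu+1$, however large $N$ is.
\end{proposition}

\begin{proof}
As before, enlarge $Z$ if $N<\nu$. Along \eqref{ms}, the matrix $[\,Y(0)\ \ \Omega(0)\,]$ is a polynomial in the amplitudes. Let $[\,\mu_\beta(\theta)\ \ M_\beta(\theta)\,]$ be the coefficient of $\prod_\zeta v_\zeta^{\beta_\zeta}$. The support of the multi-index $\beta$ has at most $d$ points. The coefficient is a polynomial in the pairs $(A(\zeta),B(\zeta))$, homogeneous of degree $\beta_\zeta$ in each. A time shift only rescales the amplitudes, so identifiability means that the rows of all the $M_\beta$ have rank $p$.

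Cramer's rule again gives a rational map $\hat\cS$ with $\mu_\beta=M_\beta\hat\cS$ for all $\beta$. The rational map $c$ is an affine function of $\hat\cS$.

Take $\theta_0$ generic, $I\subset Z$ with $|I|=\nu$, and apply Lemma \ref{lem1} with $U_\zeta=X_\zeta$. Along the line $\Lambda_I(\theta_0)$ the gain $c$ has a pole at each $\theta_\zeta$. Otherwise its limit would solve \eqref{bez} there, giving $A_\star(\zeta)=0$ with $\zeta\in\T$. Lemma \ref{lem2}, applied to the linear system \eqref{bez}, shows that the differences $c(\theta)-c(\theta_0)$ along the line span $\C^\nu$. Hence the differences $\hat\cS(\theta)-\hat\cS(\theta_0)$ span at least $\nu$ dimensions.

If $\beta$ is supported in $I$, the analogue of \eqref{scal} holds with the factor $\prod_\zeta(A(\zeta)/A_0(\zeta))^{\beta_\zeta}$. So $M_\beta(\theta_0)$ annihilates these differences. The rows of all $M_\beta(\theta_0)$ with $\beta$ supported in $I$ therefore have rank at most $p-\nu$. This excludes $N=\nu$.

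We finish with the averaging argument of Han's and Shearer's inequalities \cite{CGFS}. Select $p$ independent rows among those of the $M_\beta(\theta_0)$, and let $I$ be a uniformly random $\nu$-subset of $Z$. A given set of at most $d$ points lies in $I$ with probability at least $\binom\nu d/\binom Nd$. So for some $I$ at least $p\binom\nu d/\binom Nd$ of the selected rows are supported in $I$. This number is at most $p-\nu$, which is \eqref{polyb}.
\end{proof}

\subsection{A regression of the least degree}

\begin{proposition}\label{pro4}\em
There is a regression of degree $\nu+1$, on the set of all admissible plants, with $\cS(\theta)=c(\theta)$ and $\Omega(k)\in\R^{\nu\times\nu}$. If $\xi$ has exactly $\nu+1$ spectral lines, then $|\det\Omega(k)|$ is a positive constant.
\end{proposition}

\begin{proof}
Put $X(j):=\col(u(j),x(j))$ and $\Xi(j):=\col(\xi(j),\dots,\xi(j-\nu))$. By \eqref{xxi} and $u=A\xi$, the vector $X(j)$ is obtained from $\Xi(j)$ by a block triangular matrix with diagonal blocks $1$ and $\Sigma$. Fix the time $k$, let $k_0:=k-\nu$, and define
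\[
w(j):=\det\big[X(j),X(k_0-1),\dots,X(k_0-\nu)\big]=\det\Sigma\cdot\det\big[\Xi(j),\Xi(k_0-1),\dots,\Xi(k_0-\nu)\big].
\]
Define also a Prony polynomial $Q(z)=\sum_{i=0}^\nu q_iz^i$ by the cofactor expansion
\[
\sum_{i=0}^\nu q_i\,\omega_i:=\det\begin{bmatrix}\omega_0&x^\top(k_0)\\ \vdots&\vdots\\ \omega_\nu&x^\top(k_0-\nu)\end{bmatrix},\qquad \omega\in\R^{\nu+1}.
\]
Each $w(j)$ has degree $\nu+1$ in the measured signals, and each $q_i$ has degree $\nu$. Taking $\omega=\Xi(j)$ and using \eqref{xxi} gives $(Q\xi)(j)=w(j)$.

Equation \eqref{bez} says that $u+c^\top x=A_\star\xi$. Applying $Q$, whose coefficients do not depend on $j$, we get
\[
(A_\star w)(j)-(Qu)(j)=(Qx)^\top(j)\,c .
\]
These equations, for $j=k,\dots,k-\nu+1$, define $Y(k)=\Omega(k)c$.

By \eqref{xxi}, $\Omega(k)=[w(k-i-l)]\,\Sigma^\top$, where $0\le i<\nu$ and $1\le l\le\nu$. Since $w(k_0-1)=\dots=w(k_0-\nu)=0$, the first factor is anti-triangular with $w(k_0)$ on the antidiagonal. Thus
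\[
\det\Omega(k)=\pm\,w(k_0)^\nu\det\Sigma,\qquad w(k_0)=\det\Sigma\cdot\det\big[\xi(k_0-i-l)\big]_{i,l=0}^\nu .
\]
With exactly $\nu+1$ lines, the last matrix is $V\operatorname{diag}(v_\zeta\zeta^{-k_0})V^\top$, where $V$ is a nonsingular Vandermonde matrix. Its determinant has constant nonzero modulus.
\end{proof}

\begin{remark}
For the least excitation $N=\nu+1$, inequality \eqref{polyb} reads $pd\ge\nu(\nu+1)$. Equality holds at $d=1$ by Proposition \ref{pro2}, and at $d=\nu+1$ by Proposition \ref{pro4}.
\end{remark}

\section{Application to DREM-based Direct APPC}\label{sec6}

In this section we close the loop around an admissible plant, using an LTI regression. The reference $r$ is a real multisine with a spectrum $Z$ of exactly $N$ lines. The extended regressor \cite{KRE} is
\begin{equation}\label{phi}
\Phi(k+1)=\alpha\Phi(k)+\Omega^\top(k)\Omega(k),\qquad \Delta(k):=\det\Phi(k),\qquad |\alpha|<1 .
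\end{equation}

\subsection{Below the bound the excitation condition fails}

The condition $\Delta\notin\ell_2$ is weaker than PE, and one might hope that the adaptation itself supplies the missing excitation. It does not.

\begin{proposition}\label{pro5}\em
Suppose the LTI regression is not identifiable from $Z$ at the plant. This is the case under Assumption \ref{ass1} if $N\le\nu$ or $p<p_\star(N)$. Consider a trajectory of the loop $u=r-\hat c^\top x$ along which the estimator satisfies:
\begin{enumerate}[(i)]
\item $|\hat c(k+1)-\hat c(k)|\le C_0\Delta^2(k)$ for some constant $C_0$;
\item if $\Delta\notin\ell_2$, then $\hat c(k)\to c(\theta)$.
\end{enumerate}
Then $\Delta\in\ell_2$.
\end{proposition}

\begin{proof}
Assume $\Delta\notin\ell_2$, so that $\hat c\to c(\theta)$. Collect the past values of $u,y$ and the filter states in a vector $\chi$. Then $\chi(k+1)=\mathcal A(\hat c(k))\chi(k)+b\,r(k)$, where $\mathcal A$ is affine, $\mathcal A(c(\theta))$ is a Schur matrix, and $\Omega(k)$ is a linear function of $\chi(k+1)$. Choose a norm and a closed ball around $c(\theta)$ on which $\|\mathcal A(g)\|\le\varrho<1$. For large $k$, the gain $\hat c(k)$ lies in this ball, so $\chi$ and $\Phi$ are bounded.

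For $g$ in the ball, let $\chi_g(k)$ and $\Phi_g(k)$ be the steady states for the frozen gain $g$. They are bounded and Lipschitz in $g$, uniformly in $k$. The frozen steady state is a multisine of the plant with spectrum in $Z$, so $\det\Phi_g(k)=0$. Define
\[
\varepsilon(k):=|\hat c(k+1)-\hat c(k)|,\qquad e_1(k):=\|\chi(k)-\chi_{\hat c(k)}(k)\|,\qquad e_2(k):=\|\Phi(k)-\Phi_{\hat c(k)}(k)\| .
\]
For some constant $C$ and all large $k$,
\[
e_1(k+1)\le\varrho e_1(k)+C\varepsilon(k),\qquad e_2(k+1)\le|\alpha|e_2(k)+Ce_1(k)+C\varepsilon(k),\qquad|\Delta(k)|\le Ce_2(k).
\]
Since $\varepsilon\to0$, it follows that $\Delta\to0$. Summing these inequalities and using (i) gives, for large $K$ and every $K'>K$,
\[
\sum_{k=K}^{K'}|\Delta(k)|\le C_K+C'\sup_{k\ge K}|\Delta(k)|\sum_{k=K}^{K'}|\Delta(k)| ,
\]
where $C_K$ does not depend on $K'$, and $C'$ depends on neither $K$ nor $K'$. Take $K$ so large that $C'\sup_{k\ge K}|\Delta(k)|\le\frac12$. Then $\Delta\in\ell_1\subset\ell_2$, a contradiction.
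\end{proof}

\begin{remark}
The DT estimator of \cite[Proposition 4]{OGN} satisfies (i) and (ii) under the hypotheses made there, which disregard filter transients. Property (i) follows from its error equation, the boundedness of its estimates and the smoothness of the change of coordinates. Property (ii) follows from its statement {\bf P2}, because the product appearing there is zero when $\Delta\notin\ell_2$.
\end{remark}

\subsection{At the bound the controller converges globally}

Take the regression of Proposition \ref{pro2}, with $0<\alpha<1$ and $\gamma>0$. Once the delay lines are filled, start \eqref{phi} and the filter $\Psi(k+1)=\alpha\Psi(k)+\Omega^\top(k)Y(k)$ at zero. Let $\mathcal Y(k)$ consist of the first $\nu$ entries of $\adj\{\Phi(k)\}\Psi(k)$, and set
\begin{equation}\label{est}
\hat c(k+1)=\hat c(k)+\frac{\Delta(k)}{\gamma+\Delta^2(k)}\big[\mathcal Y(k)-\Delta(k)\hat c(k)\big].
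\end{equation}
This is the DREM estimator of \cite{OGN} with the identity as monotone map. Following \cite{ECD}, we hold the applied gain constant on blocks:
\begin{equation}\label{con}
u(k)=r(k)-\hat c^\top(2Nj)\,x(k),\qquad 2Nj\le k<2N(j+1).
\end{equation}

\begin{proposition}\label{pro6}\em
Let $N>\nu$. For every admissible plant, every plant initial condition and every $\hat c(0)$, the loop \eqref{est}, \eqref{con} has bounded signals. Moreover, $\hat c-c(\theta)$ and $A_\star y-zBr$ tend to zero exponentially.
\end{proposition}

\begin{proof}
Since $\mathcal Y=\Delta c(\theta)$, the error $\tilde c:=\hat c-c(\theta)$ obeys
\[
\tilde c(k+1)=\frac{\gamma}{\gamma+\Delta^2(k)}\,\tilde c(k).
\]
In particular $\hat c$ is bounded. Discard finitely many initial blocks, and consider the block starting at $k_j:=2Nj$. On it $r=A_j\xi$, where $A_j$ is the closed-loop polynomial of the frozen gain. Its degree is at most $\nu$, and its coefficients are bounded uniformly in $j$.

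Let $\delta$ be a real unit vector, and let $Q_i$ be as in \eqref{Qi}. By injectivity of $\delta\mapsto(Q_i)_i$, some $Q_i$ has coefficient norm at least $\epsilon_0>0$, with $\epsilon_0$ independent of $\delta$. For $k_j+N\le k<k_j+2N$,
\[
(zQ_ir)(k)=\big(A_j[\Omega_i\delta]\big)(k).
\]
The $N$ values on the left are the coefficients of $Q_i$ multiplied by an $N\times N$ Toeplitz matrix of samples of $r$. This matrix is a product of two fixed nonsingular Vandermonde matrices and a diagonal matrix whose entries have fixed nonzero moduli. Its least singular value is therefore bounded below uniformly in $j$. The right-hand side involves $\Omega_i\delta$ only at times in the block. Hence
\[
\sum_{k=k_j}^{k_{j+1}-1}|\Omega(k)\delta|^2\ge\epsilon
\]
for some $\epsilon>0$ independent of $j$ and $\delta$. It follows that $\Delta(k_{j+1})\ge(\alpha^{2N}\epsilon)^p$, so $\tilde c\to0$ exponentially.

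The closed-loop matrix thus converges to a Schur matrix, and all signals are bounded. Finally, $A_\star\xi-r$ is minus the applied gain error multiplied by $x$, so it decays exponentially. Applying $zB$ completes the proof.
\end{proof}

\subsection{Repair of the example}

Return to the plant of Fact \ref{fac1}, for which $\nu=2$ and $A_\star=1$. The controller is $u(k)=r(k)-c_1y(k)-c_2u(k-1)$. With four or more lines, the optimum $p_\star=4$ is attained by Elliott's equation
\[
u(k-2)=-c_1y(k-2)-c_2u(k-3)+Hu(k-1)+Ky(k).
\]
With three lines, for instance a constant plus one sinusoid, Proposition \ref{pro1} shows that six parameters are needed. Equation \eqref{split} gives
\begin{align*}
0&=Ky(k)-\varphi\,y(k-1)+Hu(k-1)+\psi\,u(k-2),\\
u(k-1)&=\varphi\,y(k)-c_1y(k-1)-\psi\,u(k-1)-c_2u(k-2).
\end{align*}
Its parameter vector is
\[
\col(c_1,c_2,H,K,\varphi,\psi)=\frac{1}{a_1b_0-b_1}\col\big(-a_1^2,\ a_1b_1,\ b_0,\ -1,\ a_1,\ b_1\big).
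\]

\section{Conclusions}\label{sec7}

For scalar DT plants and singularity-free LTI regressions, overparameterization cannot be avoided in APPC by any estimator that needs a regressor of full rank. Its least amount is given by \eqref{pstar}. Polynomial regressors remove it exactly from degree $\nu+1$ on. The following questions are not settled here.

\begin{enumerate}[{\bf R1}]
\item For $2\le d\le\nu$ we do not know whether \eqref{polyb} is attained.
\item The lower bounds use an open set of plants. If the coefficients depend on a few physical parameters, as in the indirect example of \cite{OGN}, fewer regression parameters may suffice.
\item Estimators that exploit the nonlinear constraints on $\cS$ to work with a rank deficient regressor are not covered.
\item For plants with several inputs, cancellations have higher codimension, and the line of Lemma \ref{lem1} must be replaced by another construction.
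\end{enumerate}

\end{document}
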